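# Dynamic range of an excitable chain with rectifying couplings: exact results and bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furtado and Copelli found that reciprocal coupling can double the dynamic range of a Poisson-driven chain of $n$-state Greenberg-Hastings neurons, from 19 to 38 dB for large $n$. We study how much more the infinite homogeneous chain can give when transmissions fail independently, with probability $\varepsilon_+$ to the right and $\varepsilon_-$ to the left. For one-way coupling we obtain the stationary state exactly. The pair factorization holds without error, and the dynamic range tends to 57.7 dB as $\varepsilon_+\to0$ and then $n\to\infty$. For two-way coupling, the successive limits $\varepsilon_+\to0$, $\varepsilon_-\to0$, $n\to\infty$ give 76.8 dB, although no activity is ever self-sustained. We also prove two converse results. At stimulus probability $\lambda\le10^{-3}$, no reciprocal chain fires at a rate above $4\sqrt\lambda+5n\lambda$. For all $n\ge3$ and $0<\varepsilon_+\le\varepsilon_-\le1$, both ends of the dynamic range lie within absolute constant factors of $\varepsilon_+/n+\varepsilon_+/(\varepsilon_-n^2)$. The dynamic range of this family is therefore bounded, by a constant whose best value we do not determine.

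## I. INTRODUCTION

A sensory neuron saturates within one or two decades of stimulus intensity, whereas the organ containing it works over many more. One proposed explanation is collective. Waves in a coupled population amplify weak stimuli, and their mutual annihilation limits the amplification of strong ones [1].

Furtado and Copelli [2] analyzed this mechanism in a chain of Greenberg-Hastings cellular automata [3] with the same transmission probability $p$ in both directions. Their pair approximation and simulations give a weak-stimulus response $\sqrt{2\lambda}$ at $p=1$. The dynamic range increases with $p$ and approaches 38 dB, twice the uncoupled value. Simulations by Assis and Copelli [4] also place the optimum at $p=1$ when spikes have a fixed duration. Further gains have been sought at transitions to self-sustained activity [4,5] and on branching trees. On trees, Gollo, Kinouchi and Copelli allowed the transmission probability to depend on direction, and treated the model by simulations and mean field approximations [6].

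Here we ask how far the chain itself can be improved. We keep the neurons, the stimulus and the homogeneous nearest-neighbor geometry of Ref. [2], and allow the junctions to rectify, as some electrical synapses do [7]. We show that the dynamic range can then be doubled a second time, with both transmission probabilities arbitrarily close to one. We also show that it cannot be made arbitrarily large. The bounds include the reciprocal chain with independent transmissions, and no result relies on a closure approximation.

Section II defines the model. Section III solves the one-way chain, Sec. IV treats rare failures in both directions, and Sec. V gives the bounds. Section VI discusses the results. The longer arguments are in the Appendix.

## II. THE MODEL

Neuron $i$ has state $x_i(t)\in\{0,\dots,n-1\}$, with $n\ge3$. State 0 is rest and state 1 is a spike. A nonzero state advances by one, modulo $n$, at each step. Each point $(i,t)$ carries a stimulus with probability $\lambda\in(0,1)$.

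A spiking neuron makes an *attempt* on each resting neighbor. Right attempts fail with probability $\varepsilon_+$ and left attempts with probability $\varepsilon_-$. All these random choices are independent. A neuron at rest at time $t$ spikes at $t+1$ if it receives a successful attempt at $t$ or a stimulus at $t+1$. Throughout,

$$0<\varepsilon_+\le\varepsilon_-\le1,\qquad \kappa=\varepsilon_-/\varepsilon_+ .$$

The *reciprocal* case $\kappa=1$ is the model simulated in Ref. [2], with $p=1-\varepsilon_\pm$ and $q=1-(1-p)^2$.

On a ring of $L$ neurons the resting configuration is accessible from every other one, so the stationary law is unique. The stationary state of the infinite chain will mean any limit point of these laws as $L\to\infty$. This limit is always taken first, and our results hold for every choice of limit point.

The response is $F(\lambda)=P(x_i=1)\le F_{\max}=1/n$, and the dynamic range is

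$$\delta=10\log_{10}(\lambda_{0.9}/\lambda_{0.1}),\qquad \lambda_x=\inf\{\lambda:F(\lambda)\ge xF_{\max}\}.$$

We shall use the variables

$$y=\frac{F}{F_{\max}-F},\qquad h=\frac{F}{1-(n-1)F}=\frac{y}{n+y}.$$

Here $h$ is the probability that a resting neuron spikes at the next step. The two thresholds correspond to $y=1/9$ and $y=9$.

A spike is *right-moving* if a successful right attempt produced it. Otherwise it is *left-moving* if a successful left attempt produced it, and a *source* if neither did. Since $n\ge3$, a moving spike makes no attempt backwards. Each source therefore emits a straight *right arm* and *left arm*, and we count the source as part of both. Every arm ends, so activity dies out without stimuli.

Densities are taken per neuron and time step. Sources have density at most $\lambda$. The densities $A_\pm$ of right and left attempts satisfy

$$A_\pm\le\lambda+(1-\varepsilon_\pm)A_\pm,\qquad F\le\lambda+(1-\varepsilon_+)A_++(1-\varepsilon_-)A_- .$$

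Together with $h\ge\lambda$, this gives

$$F\le 2\lambda/\varepsilon_+,\qquad \lambda_{0.9}\le 9/(n+9).\tag{1}$$

## III. ONE-WAY COUPLING: EXACT SOLUTION

**Theorem 1.** *Let $\varepsilon_-=1$ and $\varepsilon_+=\varepsilon$. The stationary state is a Markov chain in $i$, so the pair factorization is exact. The response is determined by*

$$y\left(1+\frac yn\right)^{n-1}=\frac{n\lambda}{\varepsilon(1-\lambda)^n}.\tag{2}$$

*Proof.* We use the method of commuting matrices for automata with two-site neighborhoods; see Casse and Marckert [8]. Put $a=1-\lambda$ and index matrices by $0,\dots,n-1$. The nonzero entries of $U$ are

$$U(0,0)=a,\qquad U(0,n-1)=\lambda/\varepsilon,\qquad U(l,l-1)=1\quad(l\ge1).$$

Let $D(0,0)=1$ and $D(k,0)=\varepsilon$ for $k\ge1$. For $l\ge1$, let

$$D(k,l)=\begin{cases}\lambda,&k<l,\\ 1-a\varepsilon,&k=l,\\ \lambda\varepsilon,&k>l.\end{cases}$$

The matrix $W=UD$ is positive. Its row 0 is $(1,\lambda,\dots,\lambda,\lambda/\varepsilon)$, and $W(k,l)=D(k-1,l)$ for $k\ge1$.

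Let $T(k,l;l')$ be the probability that a neuron goes from $l$ to $l'$ when its left neighbor is in state $k$. Then

$$W(k,l)\,T(k,l;l')=D(k,l')\,U(l',l).\tag{3}$$

There are four nonzero cases.

- For $0\to1$, both sides are $\lambda$, $1-a\varepsilon$ or $\lambda\varepsilon$, according as $k=0$, $k=1$ or $k\ge2$.
- For $0\to0$, both are $a$ if $k=0$, and $a\varepsilon$ otherwise.
- For $n-1\to0$, both are $\lambda/\varepsilon$ if $k=0$, and $\lambda$ otherwise.
- For $l\to l+1$ with $1\le l\le n-2$, the identity reads $W(k,l)=D(k,l+1)$, which follows from the rows given above.

On a ring, Eq. (3) gives

$$\sum_x\prod_iW(x_{i-1},x_i)T(x_{i-1},x_i;x_i')=\prod_i\sum_{x_i}U(x'_i,x_i)D(x_i,x'_{i+1})=\prod_iW(x_i',x_{i+1}').$$

The stationary weights are therefore $\prod_iW(x_i,x_{i+1})$. By the Perron-Frobenius theorem the laws converge to a Markov chain with $P(l)\propto u_lv_l$, where $u$ and $v$ are the left and right Perron vectors of $W$.

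Summing Eq. (3) over $l'$ shows that $W=DU$. Hence $W$ commutes with $U$, and $u,v$ are eigenvectors of $U$ with a common eigenvalue $c>0$. The eigenvalue equations give

$$v_l=c^{-l}v_0,\qquad u_1=(c-a)u_0,\qquad (c-a)c^{n-1}=\lambda/\varepsilon .$$

Thus $h=P(1)/P(0)=1-a/c$ and $h/(1-h)^n=\lambda/(\varepsilon a^n)$, which is Eq. (2). ∎

The response is strictly increasing in $\lambda$, and

$$\lim_{\varepsilon\to0}\delta=10\log_{10}\left[81\left(\frac{n+9}{n+1/9}\right)^{n-1}\right].\tag{4}$$

This tends to $10\log_{10}(81e^{80/9})\simeq57.7$ dB for large $n$. Already $n=10$ and $\varepsilon=10^{-3}$ give 39.1 dB.

As $n\to\infty$ with $\rho=n\lambda$ fixed, Eq. (2) becomes $ye^y=\rho e^\rho/\varepsilon$. For $\varepsilon\ll\rho\ll1$, the variable $y$ therefore follows a logarithmic law, $y\sim\ln(\rho/\varepsilon)$. The same type of equation governs the reversible adsorption of hard rods [9]. Here the rods are waves with their refractory tails.

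## IV. TWO-WAY COUPLING: RARE FAILURES

**Theorem 2.** *Fix $n\ge3$ and put $\lambda=\sigma/\kappa$. Define $F_*(\sigma)$ through*

$$y^2\left(2+\frac yn\right)\left(1+\frac yn\right)^{n-3}=n^2\sigma,\qquad\text{that is,}\qquad\frac{h^2(2-h)}{(1-h)^n}=\sigma.\tag{5}$$

*For every compact $I\subset(0,\infty)$,*

$$\lim_{\varepsilon_-\to0}\ \limsup_{\varepsilon_+\to0}\ \sup_{\sigma\in I}|F(\sigma/\kappa)-F_*(\sigma)|=0 .$$

*In the same iterated sense,*

$$\delta\to10\log_{10}\left[6561\,\frac{2n+9}{2n+1/9}\left(\frac{n+9}{n+1/9}\right)^{n-3}\right].\tag{6}$$

For large $n$, Eq. (6) tends to $10\log_{10}(6561e^{80/9})\simeq76.8$ dB.

The mechanism is clearest in the coordinate $j=t-i$. A right arm keeps its coordinate, and we call it a *wave*. A left arm increases $j$ by two at each step. No influence travels toward smaller $j$.

A *train* is a set of waves whose coordinates are at least $n$ apart. Without stimuli or failures it travels unchanged. A right failure deletes one wave. Call $j$ *idle* if there is no wave in $[j-n+1,j]$. Stimuli at other coordinates do nothing.

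Consider a stimulus at neuron $i$ and idle coordinate $j$. Let its *left range* $k$ be the number of left attempts that would succeed before the first failure. It launches a wave at $j$. If unobstructed, its left arm fires neuron $i-m$ at coordinate $j+2m$, for $m\le k$.

Let $j'>j$ be the next wave. If $j'\ge j+2k+n$, all these neurons recover in time for it to pass. Otherwise it is stopped, either by meeting the arm or by the arm's last neuron, which is still refractory. The arm never exceeds coordinate $j'$, so later waves are unaffected. This gives the following rule.

> **Rule R.** A stimulus at an idle $j$, with left range $k$, adds a wave at $j$ and removes the first wave in $(j,\,j+2k+n-1]$, if there is one.

Most stimuli thus merely advance a wave, as in Hammersley's process [10]. Gaining a wave requires a long gap and an early left failure, and these gains balance the right failures. Parts 1 and 2 of the Appendix prove that the balance is Eq. (5).

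To deduce Eq. (6), note that $F_*$ is continuous and strictly increasing. Theorem 3 below gives $F\le4\sqrt{2\sigma}+5n\sigma$ for small $\sigma$, so neither threshold is crossed near $\sigma=0$. Hence $\kappa\lambda_{0.1}$ and $\kappa\lambda_{0.9}$ converge to the values of $\sigma$ at $y=1/9$ and $y=9$.

## V. TWO-WAY COUPLING: GENERAL BOUNDS

### A. Weak stimuli

**Theorem 3.** *If $(2\kappa-1)\lambda\le10^{-3}$, then*

$$F(\lambda)\le4\sqrt{(2\kappa-1)\lambda}+5\kappa n\lambda.\tag{7}$$

For $\kappa=1$, no choice of $p$ improves the weak-stimulus law $\sqrt{2\lambda}$ of Ref. [2] by more than a constant factor. The dependence on $\kappa$ also has the right order, since Eq. (5) gives $F_*\sim\sqrt{\kappa\lambda/2}$ for small $\sigma$.

Without failures, spike counts form a surface of polynuclear growth type [11]. Failures tear this surface. We shall construct a substitute that grows slowly, and compare it with the true activity. First we need an estimate on failures. Call a failure at time $t$ *covered* if its target nevertheless spikes in $[t+1,t+n-2]$.

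**Lemma.** *Covered right and left failures have densities at most $\frac32n\lambda\varepsilon_+$ and $\frac32n\lambda\varepsilon_-$, respectively.*

*Proof.* Consider a covered right failure at $(i,t)$; the other case is symmetric. The covering spike belongs to a left arm.

If the source of that arm is later than $t$, it occupies one of $(n-1)(n-2)/2$ specified points. Since $A_+\le1/n$, this case has density at most $\varepsilon_+n\lambda/2$.

Otherwise the arm makes an attempt at time $t$ from some $i'\in[i+2,i+n-1]$. No neuron strictly between $i$ and $i'$ spikes at time $t$, because each spikes within the next $n-2$ steps. Call two attempts in this position a facing pair. The property is determined before their outcomes, and each attempt belongs to at most one pair.

The two arms of a facing pair cannot both advance $m=\lceil(i'-i)/2\rceil\le n/2$ more steps. Neuron $i+m$ would then have a right-moving and a left-moving spike at most one step apart. Each pair therefore contains one of the last $\lfloor n/2\rfloor$ spikes of an arm. Arms have density at most $2\lambda$, so this case contributes at most $\varepsilon_+n\lambda$. ∎

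*Proof of Theorem 3.* Start from the stationary state at time 0.

*Charges.* Give the bond $(i,i+1)$ a charge $Q_i$. Initially it is $+1$ in state $(1,0)$, $-1$ in state $(0,1)$, and 0 otherwise. From $t$ to $t+1$, do the following in order.

1. Reset $Q_i$ to 0 if an attempt across the bond fails.
2. Reset $Q_i$ to 0 if $Q_i=1$ and $x_i(t)=n-1$, or if $Q_i=-1$ and $x_{i+1}(t)=n-1$. Call this an *expiry*.
3. Add 1 if $i$ spikes at $t+1$, and subtract 1 if $i+1$ does.

By induction, $|Q_i|\le1$, and state $(1,0)$ has charge $+1$. Moreover, charge $+1$ implies that $i$ is not at rest and that $i+1$ has not spiked at or after the last spike of $i$. The mirror statements hold for $-1$.

Call a bond locked if its two states differ by at most one modulo $n$, and its charge is zero except in states $(1,0)$ and $(0,1)$. A locked bond has no expiry and stays locked until a failure. An expiry leaves the bond in state $(n-1,0)$ or $(0,n-1)$ with zero charge, hence locked. An uncovered failure leads to the same situation after $n-2$ steps, with no expiry in between. Thus a covered failure separates any two expiries on a bond. By the Lemma, expiries have long-time density at most $\frac32n\lambda(\varepsilon_++\varepsilon_-)$.

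*Labels.* Put

$$\alpha=\sqrt{\lambda/(2\kappa-1)},\qquad\beta=\sqrt{(2\kappa-1)\lambda},\qquad m=\beta-\alpha .$$

Let $g_i(0)=\lfloor\xi-mi\rfloor$, with $\xi$ independent and uniform on $[0,1)$. Label differences and increments will then have translation-invariant laws, with $E(g_i-g_{i+1})=m$ at all times.

After the resets, let $\chi_i=1$ if $Q_{i-1}=1$ and $i$ receives no successful right attempt. Otherwise let $\chi_i=0$. Update the labels in three successive parallel substeps:

- (a) replace every $g_i$ by $\max(g_i,g_{i-1}-\chi_i)$;
- (b) replace $g_i$ by $\max(g_i,g_{i+1})$ if $i$ receives a left attempt, successful or not;
- (c) add 1 to $g_i$ if $(i,t+1)$ is a source.

We follow the mismatch $\Phi=E|g_i-g_{i+1}-Q_i|$, which is finite at each time.

After the resets, choose integers $H_i$ with $H_i-H_{i+1}=Q_i$, and put $\varphi_i=g_i-H_i$. Implement step 3 by raising $H_i$ by one at each new spike: right-moving spikes in (a), left-moving spikes in (b), and sources in (c).

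In (a), a right-moving spike has $Q_{i-1}=1$, so $\varphi_i$ becomes $\max(\varphi_i-1,\varphi_{i-1})$. At other neurons it becomes $\max(\varphi_i,\varphi_{i-1}+Q_{i-1}-\chi_i)$, where $Q_{i-1}\le\chi_i$. In both cases the new value $\varphi_i'$ lies between $\varphi_i$ and $\varphi_{i-1}$. As for upwind difference schemes [12], translation invariance gives

$$E|\varphi'_{i+1}-\varphi_i'|\le E|\varphi'_{i+1}-\varphi_i|+E|\varphi_{i+1}-\varphi'_{i+1}|=E|\varphi_{i+1}-\varphi_i|.$$

In (b), a left-moving spike gives $\max(\varphi_i-1,\varphi_{i+1})$. Any other target has current charge $Q_i\ge0$, because the attempt failed or the target was raised in (a). Its new value is $\max(\varphi_i,\varphi_{i+1}-Q_i)$. The same inequality follows. Substep (c) leaves $\varphi$ unchanged. Hence only resets can increase $\Phi$.

*Balance.* Call an attempt *downhill* if the spiking neuron has a larger label than its target. This is determined before the outcome. A failure increases the mismatch of its bond by one if the attempt is downhill, and decreases it by one otherwise. An expiry increases it by at most one.

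Let $B_\pm$ be the time-averaged densities of downhill attempts, and let $v=\lim Eg_0(T)/T$. We take all averages along a sequence $T\to\infty$ on which they converge. Since $\Phi\ge0$, summing its changes and dividing by $\varepsilon_+$ gives

$$A_++\kappa A_-\le2B_++2\kappa B_-+\tfrac32(1+\kappa)n\lambda.\tag{8}$$

Every downhill attempt raises the label of its target. When two attempts share a target, at least one arm ends. Therefore

$$B_++B_-\le v+2\lambda.\tag{9}$$

The integer $g_i(t+1)-g_{i-1}(t)+\chi_i$ is nonnegative. It is positive if $(i,t+1)$ makes a downhill left attempt.

If $\chi_i=1$, the last spike of $i-1$ occurred fewer than $n$ steps earlier and was the end of a right arm. Indeed, it did not propagate to $i$, and a left-moving spike would have left that bond with charge zero. So the time average of $E\chi_i$ is at most $n\lambda$, and

$$B_-\le v-m+n\lambda.\tag{10}$$

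*Growth.* We use the first-moment bound for increasing chains, which goes back to Hammersley (see Ref. [10]). The label $g_i(t+1)$ is at most the largest of $g_{i-1}(t),g_i(t),g_{i+1}(t)$, plus one if $(i,t+1)$ carries a stimulus. Thus $g_0(T)$ is bounded by an initial label plus the number of stimuli on some path of speed at most one ending at $(0,T)$.

Along this path, $u=t+i$ and $j=t-i$ are nondecreasing. For each stimulus, let $(\Delta u,\Delta j)$ be the displacement to the next one, or to $(0,T)$ for the last. These two integers have equal parity. The initial label is at most $1+m(T-\sum\Delta j)$, and $\sum(\Delta u+\Delta j)\le2T$. Hence

$$g_0(T)\le1+(\alpha+\beta)T+Z,\qquad Z=\max_{\rm chains}\sum(1-\alpha\Delta u-\beta\Delta j).$$

Summing over chains gives $Ee^{2Z}\le\sum_{k\ge0}\rho^k$, where

$$\rho=\lambda e^2\frac{1+e^{-2\alpha-2\beta}}{(1-e^{-4\alpha})(1-e^{-4\beta})}\le\frac{e^2(1+e^{4\beta})}{16}<0.99 .$$

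We used $\sinh x\ge x$, $\alpha\beta=\lambda$ and $\beta^2\le10^{-3}$. So $EZ$ is bounded uniformly in $T$, and $v\le\alpha+\beta$.

Equations (8)–(10) now give

$$F\le\lambda+A_++A_-\le2\beta+(4\kappa-2)\alpha+5\lambda+\tfrac12(7\kappa-1)n\lambda .$$

Since $n\ge3$, this implies Eq. (7). ∎

The proof also covers the deterministic reciprocal chain started from rest. With $m=0$ there are no resets, and the labels equal the spike counts. Hence $F\le2\sqrt\lambda$ for $\lambda\le10^{-3}$.

### B. Dynamic range

Equations (1) and (7) imply

$$\lambda_{0.1}\ge\max\left\{\frac{\varepsilon_+}{20n},\ \frac1{1700(2\kappa-1)n^2}\right\}.\tag{11}$$

Every reciprocal chain therefore satisfies

$$\delta\le10\log_{10}\frac{15300\,n^2}{n+9}.\tag{12}$$

Table I collects the values. For each finite $n$ shown, the chains of Theorem 2 provably outperform every reciprocal chain.

**Table I.** Dynamic range in dB.

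| | $n=3$ | $n=10$ | $n=30$ | $n\to\infty$ |
|---|---|---|---|---|
| Uncoupled [2] | 13.2 | 16.3 | 18.0 | 19.1 |
| $p=1$, from the pair equations of Ref. [2] | 28.9 | 34.5 | 36.9 | 38.2 |
| Reciprocal, upper bound (12) | 40.6 | 49.1 | 55.5 | – |
| One-way, Eq. (4) | 30.8 | 43.7 | 51.7 | 57.7 |
| Two-way, Eq. (6) | 42.1 | 58.9 | 69.1 | 76.8 |

The bound (12) grows with $n$. The next result removes that growth and applies to every degree of rectification.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $0<\varepsilon_+\le\varepsilon_-\le1$,*

$$\frac{\Lambda}{3420}\le\lambda_{0.1}\le\lambda_{0.9}\le C\Lambda,\qquad\Lambda=\frac{\varepsilon_+}{n}+\frac{\varepsilon_+}{\varepsilon_-n^2}.$$

*In particular, $\delta$ is bounded by an absolute constant.*

The first inequality follows from Eq. (11). The last is proved in part 3 of the Appendix. For reciprocal coupling, both thresholds are thus of order $[1+n(1-p)]/n^2$, uniformly through the crossover between linear and square-root response.

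## VI. CONCLUDING REMARKS

For infinite homogeneous chains with independent failures, the supremum of the dynamic range is finite and at least $10\log_{10}(6561e^{80/9})\simeq76.8$ dB. The gain over Ref. [2] comes from slow saturation: adding a wave to a dense train requires an exponentially rare gap.

The deterministic chain is a singular point of this family. However small the two failure probabilities are, their ratio can change the sensitivity by an arbitrarily large factor. The effect concerns long chains, since waves in the examples must have room to travel distances of order $1/\varepsilon_+$. We make no claim that a particular sensory system works in this regime.

The constant obtained in Theorem 4 is very large. We have not shown that 76.8 dB is the supremum, or that 38.2 dB is the supremum for reciprocal chains. We have also not treated a two-neighbor probability $q$ chosen independently of $p$.

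## APPENDIX: PROOFS OF THEOREMS 2 AND 4

### 1. Dynamics of trains

Fix $r=1-\varepsilon_-<1$ and let $\varepsilon_+\to0$ with $\kappa\lambda\to\sigma>0$. Let $\eta_t$ be the set of coordinates $j$ of the spikes at time $t$. Let $\mathcal L$ be the generator that deletes each wave at rate 1 and applies Rule R with parameters $(j,k)$ at rate $\sigma r^k$.

We claim that every limit law $\mu$ of $\eta_0$ is supported on trains and satisfies

$$\int\mathcal Lf\,d\mu=0\quad\text{for every local function }f.\tag{A1}$$

Draw the outcomes of all possible attempts in advance. Call a stimulus or a potential right failure an *event*. Put $\ell=\lceil\varepsilon_+^{-1/8}\rceil$ and $T=\lceil\varepsilon_+^{-1/2}\rceil$, and consider the box $|j|\le10\ell$, $|t|\le T$. Each of the following has probability $o(\varepsilon_+T)$.

- The box contains two events. The probability is $O((\varepsilon_+\ell T)^2)$.
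- It contains an event within $2\ell$ steps of time 0 or $T$. The probability is $O(\varepsilon_+\ell^2)$.
- A stimulus with left range above $\ell$ has its potential left arm meeting the box. The probability is $O(\ell^2Tr^\ell)$.

Exclude these cases. In the part of the box with $j\ge-7\ell$ and $t>-T+\ell$, all sources, left-moving spikes and right failures then come from a single event, if there is one.

Away from that event, spikes lie on lines of constant $j$. Two nearby lines pass through a common neuron, so they are at least $n$ apart. They form a train and travel unchanged. An event with $|j|\le3\ell$ acts by a deletion or by Rule R, within $\ell+n$ steps. An event with $|j|>3\ell$ does not affect the support of $f$, once $\ell$ is large.

Events at positive times are independent of $\eta_0$. Stationarity therefore gives

$$0=E[f(\eta_T)-f(\eta_0)]=\varepsilon_+T\,[E\mathcal Lf(\eta_0)+o(1)].$$

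Since $\mathcal Lf$ is a uniform limit of local functions, Eq. (A1) follows. The same description at time 0 shows that $\mu$ is supported on trains.

### 2. Stationary state of trains

Let $\mu$ be a translation-invariant law on trains satisfying Eq. (A1), and write $F$ for its density. By compactness, Theorem 2 follows if $F\to F_*(\sigma_0)$ along every sequence of such laws with $r\to1$ and $\sigma\to\sigma_0>0$. We use the entropy production method [13].

Let $V_k$ be the probability that $k$ consecutive coordinates contain no wave. Let $\pi$ be the marginal of $\mu$ on $\{1,\dots,N\}$, and let $J(a,b)$ be the stationary flux between distinct patterns. Fix $z>0$ and put

$$Y(a,b)=z^{|a|-|b|}\pi(b)/\pi(a),$$

where $|a|$ counts waves. Inflow equals outflow at each pattern, so $\sum J\ln Y=0$. Patterns of probability zero carry no flux.

The move $(j,k)$ involves only $[j-n+1,j+2k+n-1]$. If this interval lies in the box, its flux is its rate $R$ times $\pi(a)$. The same holds for deletions. For these interior moves use $\ln Y\le Y-1-(\sqrt Y-1)^2$.

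For the remaining moves use $\ln Y\le Y$. For each $k$ there are $O(k+n)$ of them that meet the box, and each reaches a given $b$ from $O(k+n)$ patterns. Their total contribution is therefore bounded independently of $N$. Hence

$$0\le\sum_{\rm interior}R\left[z^{|a|-|b|}\pi(b)-\pi(a)-\left(\sqrt{z^{|a|-|b|}\pi(b)}-\sqrt{\pi(a)}\right)^2\right]+O(1).$$

The bracket vanishes when $\pi(a)=0$, so the sum may run over all admissible patterns. Per site in the bulk, its first two terms are as follows.

- Deletions give $zV_{2n-1}-F$.
- Gains of a wave with range $k$ give $z^{-1}(V_{n-1+2k}-V_{n+2k})-V_{2n-1+2k}$.
- Advances by $d$ give zero, since both terms equal $V_{n-1+d}-V_{n+d}$.

Let $\mathcal P,\mathcal P'$ be finite patterns related by advancing one wave by one step, with $n-1$ empty sites displayed on each side of that wave in both. Such an advance has total rate $\sigma/(1-r)$. Keep only the corresponding squares and apply the triangle inequality in $\ell^2$. Dividing by $N$ and letting $N\to\infty$ gives

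$$zV_{2n-1}-F+\sigma\sum_{k\ge0}r^k\left[\frac{V_{n-1+2k}-V_{n+2k}}z-V_{2n-1+2k}\right]\ge\frac{\sigma}{1-r}\left(\sqrt{\mu(\mathcal P)}-\sqrt{\mu(\mathcal P')}\right)^2.\tag{A2}$$

The positive terms on the left sum to at most $z+\sigma/z$.

Now let $r\to1$, $\sigma\to\sigma_0$ and $\mu\to\nu$. From here on, $F$ and $V_k$ refer to $\nu$. Equation (A2) implies $\nu(\mathcal P)=\nu(\mathcal P')$ and $\sum_kV_{2n-1+2k}<\infty$. In particular $V_k\to0$.

Along the sequence, the tail of the positive series from $k_0$ on is bounded by a constant times the probability of $n-1+2k_0$ empty sites. That series therefore passes to the limit. Fatou's lemma handles the negative series. Thus the left side of Eq. (A2) is nonnegative for $\nu$, with $r=1$ and $\sigma=\sigma_0$.

Condition $\nu$ on $n-1$ consecutive empty sites. What follows them splits uniquely into the words $0$ and $10^{n-1}$. Exchanging two adjacent unequal words moves one wave by one step, so the sequence of words is exchangeable.

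By de Finetti's theorem, an infinite exchangeable binary sequence is a mixture of i.i.d. sequences. There is therefore a measure $\omega$ on $[0,1]$, of mass $V_{n-1}=1-(n-1)F>0$, such that

$$V_{n-1+k}=\int(1-h)^k\,\omega(dh),\qquad F=V_{n-1}-V_n=\int h\,\omega(dh).$$

It has no atom at 0, since $V_k\to0$. Substitution in the limiting inequality gives

$$\int\big[z(1-h)^n-h\big]\left[1-\frac{\sigma_0}{z\,h(2-h)}\right]\omega(dh)\ge0 .$$

Let $h_*$ solve Eq. (5) for $\sigma_0$, and choose $z=h_*/(1-h_*)^n$. Both brackets vanish at $h_*$. The first is strictly decreasing and the second strictly increasing, so their product is negative elsewhere. Hence $\omega$ is concentrated at $h_*$, and $F=h_*[1-(n-1)F]$. This proves Theorem 2. ∎

### 3. Saturation

We prove two statements, with absolute constants:

- (i) $\lambda_{0.9}\le C_1\kappa\Lambda$ for all $\kappa$;
- (ii) $\lambda_{0.9}\le C_2\Lambda$ for $\kappa\ge\kappa_0$.

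Together they complete Theorem 4.

**Proof of (i).** Take $\lambda=K\kappa\Lambda=K(1+n\varepsilon_-)/n^2$, with $K$ a sufficiently large constant. By Eq. (1) we may assume $\lambda<9/(n+9)$. Then $n>K/9$, and $\ell=1/(n\lambda)$ satisfies

$$1/9<\ell\le n/K,\qquad\varepsilon_-\ell\le1/K .$$

Call a bond a *defect* if its states are at cyclic distance at least two. Only failures create defects. By stationarity, defects disappear with density at most $2\varepsilon_-/n$.

Let $S=\lceil10^6\ell\rceil\le n/2$. Call a defect crowded if it has another within distance $S$ on each side. Uncrowded defects have density at most $2/S$.

For a crowded defect, consider the at most $2S$ neurons between its two nearest defects. With probability at least $(1-\lambda)^{4nS}\ge c>0$, where $c$ is absolute, they receive no stimulus for $2n$ steps. One of the three defects must then disappear. Otherwise no attempt enters the interval, its spikes stop within $n$ steps, and both neurons of the middle defect come to rest.

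Each disappearance serves at most three crowded defects. So the density of all defects is at most

$$2/S+12\varepsilon_-/c\le3\times10^{-6}/\ell .$$

Take a block of $w=\lceil10^3\ell\rceil\le1009\ell$ neurons, and let $\tau=\lfloor n/50\rfloor$. Except with probability $0.004+41/K$, the block contains no defect at time 0 and no failure during $[0,\tau]$.

Suppose this holds and the first neuron rests throughout $[0,\tau]$. All states in the block then stay at cyclic distance less than $w$ from 0. No neuron can have a state in $[1,w)$ by time $\tau-w$, since it would reach state $w$ by time $\tau$. All neurons therefore rest during $[w,\tau-w]$, and no stimulus arrives in $(w,\tau-w]$. For large $K$ this has probability at most $e^{-\lambda w(\tau-2w)}\le e^{-10}$.

Thus a neuron rests throughout $[0,\tau]$ with probability at most $0.01$. It follows that $P(0)\le0.01+\tau F\le0.03$, and so $F\ge0.9/n$.

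**Proof of (ii).** Take $\lambda=K\Lambda$, with $K\ge1$, and suppose that $F<0.9/n$. Put

$$\ell=(1/n+\varepsilon_-)^{-1},\qquad\theta=\varepsilon_-\ell<1,\qquad M=201 .$$

Then $n\lambda\ell=K/\kappa$ and $\varepsilon_+/(n\lambda)=\theta/K$. We shall choose a small constant $\zeta$, then a large $K$, then a large $\kappa_0$.

*Orphans.* Call a spike of neuron $i$ at coordinate $j$ an *orphan* if neuron $i-1$ has no spike with coordinate in $[j,j+n-1]$.

Unless it makes a failed right attempt, a spike of $i-1$ at coordinate $j'$ is accompanied by a spike of $i$ in $[j'-n+1,j']$. These companions are distinct and are not orphans. Both neurons have rate $F$, so

$$\text{density of orphans}\le\varepsilon_+A_+\le\varepsilon_+/n.\tag{A3}$$

A spike making an uncovered left failure is an orphan. The Lemma then gives

$$A_-\le1/(\kappa n)+\tfrac32n\lambda\le3n\lambda .$$

*A quiet window.* Let

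$$w'=2\left\lfloor\frac{\zeta}{2Mn\lambda}\right\rfloor,\qquad w=Mw',\qquad\Omega=\{0\le i<w,\ 0\le j<Mn\}.$$

For large $\kappa_0$ we have $n\lambda w'\ge\zeta/(2M)$ and $w'/2>2M\ell\ge\min(Mn,1/\varepsilon_-)$.

Start from the stationary state at time $-1$. Realize the failures by assigning independent geometric ranges to the two arms of each stimulus and to each arm initially present. Every attempt belongs to one arm, so this gives the same law.

Let $X^0$ be the process with all stimuli in $\Omega$ removed. It is independent of those stimuli and their ranges. It agrees with the true process except with probability $\lambda|\Omega|\le M\zeta$. Let $G$ be the event that the following hold in $X^0$.

1. No right attempt made from $\Omega$ fails.
2. No stimulus outside $\Omega$ with $j\ge0$, and no left arm crossing from $j<0$ to $j\ge0$, has enough left range to enter $\Omega$.
3. At least $10n$ coordinates in $[n,Mn)$ are idle for the spike train of neuron 0.

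In the true process, condition 1 fails with probability at most $Mw\varepsilon_+\le M\zeta$. Condition 2 fails with probability at most

$$2M^2n\lambda\ell+2A_-(w+2M\ell)\le6\zeta+14M^2K/\kappa .$$

Each coordinate is idle with probability $1-nF>0.1$, so condition 3 holds with probability at least $0.05$. Our choices can therefore ensure $P(G)\ge0.04$ and $M\zeta\le1/2$.

On $G$, waves with coordinate at least $n$ cross $\Omega$ intact in $X^0$. Earlier waves may be blocked, which only adds idle coordinates. Condition 2 remains true when stimuli are added inside $\Omega$, because these cannot affect $j<0$.

*Forcing an orphan.* Fix outside data in $G$. Divide $\Omega$ into $M$ consecutive blocks of $w'$ neurons, and put $b=\lceil n/100\rceil$. There are at most $M-1$ waves in $[n,Mn)$. They separate at most $M$ idle intervals, some possibly empty. Process these intervals in increasing order, using one block for each. Let $e$ be the length of the current interval.

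- If $e<b$, pass to the next interval.
- If $b\le e<3n$, put one stimulus in the right half of the block, at one of the first $b$ coordinates of the interval. Require right range at least $w$, and left range $k$ with $\min(k,Mn)<w'/2$.
- If $e\ge3n$, put one stimulus in the right half of the block, at one of the first $n$ coordinates. Require right range at least $w$ and left range $k\le\ell/2$. Then stop.

Each left arm stays in its block while $j<Mn$, and each new wave has enough range to leave $\Omega$. So the incoming train is unchanged, and Rule R applies block by block.

In the second case, if the next wave survives, the left arm ends in an orphan and we stop. Otherwise that wave is advanced, and the next interval gains at least $e-b+1$ coordinates, apart from a loss of at most $n$ at the end of the window. In the third case, $2k\le n$, so the left arm ends in an orphan.

At most $M(b-1)+n<4n$ of the initial $10n$ idle coordinates are lost. If the procedure has not stopped earlier, it must therefore reach the third case. It always produces an orphan in $\Omega$.

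The right-range requirement has probability at least $1/2$. The left-range requirement has probability at least $1/2$ in the second case, and at least $1-e^{-\theta/2}\ge\theta/3$ in the third. In both cases, $\lambda$ times the number of permitted positions is at least $\zeta/(400M)$. The absence of all other stimuli in $\Omega$ has probability at least $1/2$.

Summing over the disjoint outcomes of this procedure, which has at most $M$ stages, gives

$$P(\Omega\text{ contains an orphan})\ge c\,\theta,$$

where $c>0$ depends only on $\zeta$. By Eq. (A3), the same probability is at most $Mw\varepsilon_+\le M\zeta\theta/K$. This is a contradiction for $K>M\zeta/c$, and proves (ii). ∎
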